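\documentclass[11pt]{amsart}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title[Conditioning of Semi-Discrete OT Problems]{Conditioning of Semi-Discrete Optimal Transport Problems:\\ the feasibility coefficient and sharp error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For semi-discrete optimal transport with a cost built from $p$-norms, Dieci and Omarov introduced a feasibility coefficient $\kappa$ and suggested, on experimental grounds, that $1/\kappa$ is a condition number. We ask which error it controls. We prove that a plan whose cost is within $\eps$ of the minimum lies within $C(\eps/\kappa)^{1/\max\{2,p\}}$ of the optimal map in $L^1$, and that this is sharp. The constant does not depend on the number, position or masses of the targets. The same bound holds when the source and target measures are perturbed by $\eps$ in the Wasserstein distance $W_1$. For the Euclidean norm we determine the worst-case error up to constant factors, jointly in $\eps$, $\kappa$ and the number $N$ of targets. In dimension $n\ge3$ the effective condition number is $\min\{1/\kappa,N^{2/(n-1)}\}$. In the plane it is $\min\{1/\kappa,N/\sqrt\kappa\}$, and the best bound that does not involve $\kappa$ is $(N^2\eps)^{1/3}$.
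\end{abstract}

\maketitle

\section{Introduction}

This work is about the sensitivity of the solution of a semi-discrete optimal transport (OT) problem whose cost is a norm. We have three aims: (i) to bound the error in the optimal map by a quantity that can be read off a computed solution, (ii) to do so uniformly in the number and position of the targets, and (iii) to show that the bounds cannot be improved.

Let $\mu$ be a probability measure with bounded density on a convex body $\Omega\subset\R^n$, $n\ge2$, and let $\nu=\sum_{i=1}^N\nu_i\delta_{y_i}$. For the cost $\|x-y\|$ given by a strictly convex norm, the optimal plan is unique. It is induced by the map $T$ that sends $x$ to the target minimizing $\|x-y_i\|-w_i$, for suitable weights $w\in\R^N$; see \cite{GKPR,HS}. Dieci and Omarov \cite{DO} showed that the resulting Laguerre cells are star-shaped about their targets, and built a Newton solver on this fact for positive combinations of $p$-norms. They monitored the \emph{feasibility coefficient}
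\begin{equation}\label{kappa}
\kappa=\min_{i\ne j}\Big(1-\frac{|w_i-w_j|}{\|y_i-y_j\|}\Big),
\end{equation}
found that problems with small $\kappa$ were harder to solve, and proposed $1/\kappa$ as a condition number \cite[Section 4.2.1]{DO}. No perturbation estimate accompanies the proposal. This leads to our question: \emph{does $1/\kappa$ bound the amplification of errors, and if so, by what law?}

For strictly convex costs, much is known about such estimates. For the cost $|x-y|^2$ and a Lipschitz optimal map, they go back to Ambrosio and Gigli \cite{Gigli} and were developed by Li and Nochetto \cite{LN}. H\"older stability without regularity of the map is proved in \cite{DM}, with the sharp exponent in $W_2$ for uniform sources on convex bodies in \cite{OAI}, and for the costs $|x-y|^r$, $r>1$, in \cite{MT}. Closest in form to our results is the work of Ford \cite{Ford}, who uses Brenier potentials to bound the distance between plans by their difference in cost and the $W_1$ distances of their marginals. In the semi-discrete setting, Bansil and Kitagawa \cite{BK} bound the change in the cells by a multiple of $N\sum_i|\nu_i-\nu_i'|$, for smooth twisted costs and targets that do not move.

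A norm behaves differently. For general targets the optimal plan is not unique, and Gwozdz \cite{Gw} has shown that even the canonical ray-monotone solution is discontinuous in the target. Thus the uniform estimates above have no direct counterpart, and some measure of conditioning has to enter. For finitely many targets that are allowed to move, the only stability result we know is the qualitative one obtained by compactness \cite[Section 2]{HS}.

Our results are as follows. Let $p$ be the smallest exponent in the cost and put $q=\max\{2,p\}$. Let $\eps$ bound either the excess cost of a plan or the $W_1$-size of a perturbation of $\mu$ and $\nu$.
\begin{itemize}
\item[(i)] The error is at most $C(\eps/\kappa)^{1/q}$, with $C$ independent of the targets (Theorem \ref{main} and Corollary \ref{data}). As a bound in terms of the excess cost, this is sharp in both $\eps$ and $\kappa$, for every cost considered in \cite{DO} (Theorem \ref{sharpall}).
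\item[(ii)] For the Euclidean norm, the worst error over problems with at most $N$ targets and feasibility coefficient at least $\kappa$ has exactly the order
\begin{equation}\label{omega}
\omega(\eps,\kappa,N)=\begin{cases}
\min\big\{1,\ (\eps/\kappa)^{1/2},\ N^{1/(n-1)}\eps^{1/2}\big\}, & n\ge3,\\[3pt]
\min\big\{1,\ (\eps/\kappa)^{1/2},\ N^{1/2}\kappa^{-1/4}\eps^{1/2},\ N^{2/3}\eps^{1/3}\big\}, & n=2,
\end{cases}
\end{equation}
once $N$ and $1/\kappa$ exceed a constant. The upper bound holds whenever $q=2$ (Theorem \ref{mainN}). The lower bound is attained by a fixed uniform source and a perturbation of only two target masses (Theorem \ref{sharpE}).
\end{itemize}
So $1/\kappa$ is a condition number for the map, uniformly in $N$. For fixed $N$ and $q=2$, a small $\kappa$ can make the amplification arbitrarily large only in the plane, which is where the experiments of \cite{DO} were run.

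The upper bounds come from star-shapedness. The volume of a star-shaped cell is a sum of nonnegative contributions from its faces. When $q=2$, the contribution of the face between cells $i$ and $j$ dominates $\kappa\|y_i-y_j\|^2$ times the size of the corresponding Hessian entry. Summing over the cells bounds the Hessian with no loss in $N$.

Section \ref{Theory} contains the geometric estimates, Section \ref{Cond} the error bounds, and Section \ref{Examples} the examples that prove sharpness. A computation with $p$-norms is deferred to the Appendix.

\section{Theoretical Results}\label{Theory}

\begin{ass}[Domain, source and targets]
$\Omega\subset\R^n$, $n\ge2$, is compact and convex with nonempty interior. The probability measure $d\mu=\rho\,dx$ on $\Omega$ satisfies $0\le\rho\le\bar\rho$. The set $Y=\{y_1,\dots,y_N\}\subset\Omega$ has $N\ge2$ points.
\end{ass}

\begin{ass}[Cost function]
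The cost is $\|x-y\|$, where $\|z\|=\sum_l\alpha_l\|z\|_{p_l}$ is a finite sum with $\alpha_l>0$ and $1<p_l<\infty$. We set $p=\min_lp_l$ and $q=\max\{2,p\}$.
\end{ass}

The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n$, $\Omega$, $\bar\rho$ and the norm. We write $|\cdot|$ for Euclidean length and for Lebesgue measure, and $W_1$ for the optimal transport cost. We put
$$c_i(x)=\|x-y_i\|,\qquad d_{ij}=\|y_i-y_j\|.$$
The norm is strictly convex, and it is $C^1$ away from $0$. Its gradient $\xi(b)$ satisfies $\xi(b)\cdot b=\|b\|$ and $|\xi(b)\cdot a|\le\|a\|$.

\begin{defn}[Cells, gap and feasibility]
For $w\in\R^N$, set
\begin{gather*}
g(x,y_j)=c_j(x)-w_j-\min_k\,(c_k(x)-w_k)\ge0,\qquad A_i(w)=\{x\in\Omega:\ g(x,y_i)=0\},\\
\kappa_i(w)=\min_{j\ne i}\Big(1-\frac{(w_j-w_i)_+}{d_{ij}}\Big).
\end{gather*}
The coefficient \eqref{kappa} is $\kappa(w)=\min_i\kappa_i(w)$. We call $w$ \emph{feasible} if $\kappa(w)>0$.
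\end{defn}

\begin{rem}
Let $\Lip(v)=\max_{i\ne j}|v_i-v_j|/d_{ij}$. For feasible $w$, the number $\kappa(w)=1-\Lip(w)$ is the distance in this seminorm from $w$ to the infeasible vectors. The proposal of \cite{DO} thus agrees with the principle that a condition number is the reciprocal of a distance to ill-posedness \cite{Demmel}.
\end{rem}

\subsection{Transversality Results}

For $\|b\|=1$ and $\xi(b)\cdot z=0$, let $G_b(z)=\|b+z\|-1\ge0$. The Appendix proves that
\begin{equation}\label{growth}
G_b(sz)\lesssim|s|^q\,G_b(z)\qquad\text{for all real $s$ with }|s|\ge1 .
\end{equation}
In the next lemma it matters that the defect in the triangle inequality appears to the first power. Uniform convexity alone gives its $q$-th power, which would lead to $\kappa^{-q}$ in place of $\kappa^{-1}$.

\begin{lem}[Transversality]\label{trans}
Let $a,b\in\R^n$, $b\ne0$, and $d=\|a-b\|$. Then
$$D(a,b):=\|a\|-\xi(b)\cdot a\ \gtrsim\ \Big(d-\big|\|a\|-\|b\|\big|\Big)\Big(\frac{d}{\|b\|+d}\Big)^{q-1}.$$
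\end{lem}

\begin{proof}
We may assume that $\|b\|=1$ and $d>0$. Write $a-b=\alpha b+z$ with $\xi(b)\cdot z=0$, so that $|\alpha|\le d$. The function $\Gamma(s,z)=\|sb+z\|-s$ is nonincreasing in $s\in\R$, and equals $sG_b(z/s)$ for $s>0$. Hence
$$D(a,b)=\Gamma(1+\alpha,z)\ge\Gamma(1+d,z).$$
Let $z'=z$ if $\alpha\ge0$ and $z'=-z$ otherwise. We claim that
$$d-|\alpha|=\Gamma(|\alpha|,z')\le4\,\Gamma(d/4,z').$$
If $|\alpha|\ge d/4$, this follows from monotonicity. Otherwise $\|z\|\ge3d/4$, and so $\Gamma(d/4,z')\ge d/4$. By \eqref{growth},
$$d-|\alpha|\lesssim\Big(\frac{1+d}{d}\Big)^{q-1}\Gamma(1+d,z)\le\Big(\frac{1+d}{d}\Big)^{q-1}D(a,b).$$
Finally, $\|a\|-\|b\|=\alpha+D(a,b)$, so that $d-\big|\|a\|-\|b\|\big|\le d-|\alpha|+D(a,b)$.
\end{proof}

Taking $a=x-y_i$ and $b=x-y_j$ gives, for $x\in\Omega\setminus\{y_i,y_j\}$,
\begin{equation}\label{Dij}
D_{ij}(x):=(x-y_i)\cdot\nabla(c_i-c_j)(x)\ \gtrsim\ \big(d_{ij}-|c_i(x)-c_j(x)|\big)\,d_{ij}^{\,q-1}\ \ge0 .
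\end{equation}
So $c_i-c_j$ is nondecreasing along rays from $y_i$. This is the star-shapedness of $A_i$ proved in \cite[Section 2.1]{DO}. The increase is strict off the line through $y_i$ and $y_j$, so distinct cells meet in null sets. Hence the map $T_w$, equal to $y_i$ on $A_i(w)$, is defined almost everywhere.

Let $\nu=(T_w)_\sharp\mu$. For a plan $\pi$ from $\mu$ to $\nu$, the integral of $g$ differs from the cost by a constant, and it vanishes for the plan induced by $T_w$. Therefore $T_w$ is the unique optimal map, and
\begin{equation}\label{excess}
\int g\,d\pi=\int\|x-y\|\,d\pi-W_1(\mu,\nu).
\end{equation}
By Kantorovich duality \cite[Chapter 1]{San}, every probability measure $\nu$ on $Y$ arises from some $w$ in this way.

\begin{lem}[A small $\kappa_i$ forces a thin cell]\label{thin}
If $\kappa_i<0$, then $A_i=\emptyset$. Otherwise $|A_i|\lesssim\kappa_i^{(n-1)/q}$.
\end{lem}

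\begin{proof}
We may assume that $\kappa_i<1$. Choose $j$ with $w_j-w_i=(1-\kappa_i)d_{ij}$. If $x\in A_i$, then $c_j(x)-c_i(x)\ge(1-\kappa_i)d_{ij}$, which forces $\kappa_i\ge0$ and $x\ne y_j$. Consider the unit vectors $a=(y_i-y_j)/d_{ij}$ and $b=(x-y_j)/c_j(x)$. Convexity gives $c_j(x)-c_i(x)\le d_{ij}\,\xi(b)\cdot a$, and so $D(a,b)\le\kappa_i$. By Lemma \ref{trans}, $\|a-b\|^q\lesssim\kappa_i$. Thus $A_i$ lies in a cone with apex $y_j$ and aperture $\lesssim\kappa_i^{1/q}$.
\end{proof}

\begin{rem}
In particular, optimal weights satisfy $\kappa\gtrsim(\min_i\nu_i)^{q/(n-1)}$, wherever the targets are. For $n=q=2$ this is the quadratic law visible in \cite[Example 5.4]{DO}, where the tabulated values give $\kappa\approx27.8\,\nu_1^2$ for small $\nu_1$.
\end{rem}

\subsection{Consequences of Star-Shapedness}

For $x\in A_i\setminus\{y_i\}$, define the \emph{depth} $\sigma(x)$ as the largest $s\in[0,1)$ such that $y_i+(x-y_i)/(1-s)\in A_i$. Since $A_i$ is star-shaped, its points of depth at least $s$ form a copy of $A_i$ scaled by $1-s$. Hence
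\begin{equation}\label{depth}
|\{x\in\Omega:\ \sigma(x)<s\}|\le ns|\Omega|.
\end{equation}
Estimates that degenerate at the ends of transport rays are classical in Monge's problem; see \cite{CFM,NZ}. They control the direction of transport. The coefficient $\kappa$ lets us control the destination as well.

\begin{lem}[Gap and depth]\label{gap}
If $w$ is feasible, $x\in A_i\setminus\{y_i\}$ and $j\ne i$, then $g(x,y_j)\gtrsim\kappa\,\sigma(x)\,d_{ij}^{\,q}$.
\end{lem}

\begin{proof}
We may assume that $g(x,y_j)\le\kappa d_{ij}/2$. For $1\le r\le1/(1-\sigma(x))$, the point $x_r=y_i+r(x-y_i)$ lies in $A_i$. So $f(r)=g(x_r,y_j)=(c_j-c_i)(x_r)+w_i-w_j$ is nonnegative and nonincreasing. Consequently
$$|c_i(x_r)-c_j(x_r)|\le|w_i-w_j|+f(r)\le(1-\kappa/2)d_{ij}.$$
By \eqref{Dij}, $-rf'(r)=D_{ij}(x_r)\gtrsim\kappa d_{ij}^{\,q}$. Integrating gives $f(1)\gtrsim\kappa d_{ij}^{\,q}\log\frac1{1-\sigma(x)}$.
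\end{proof}

This lemma suffices for $q>2$. For $q=2$ it would lose a logarithm, and we bound the second derivative of the dual functional instead. Define
$$K(w)=\sum_{i:\ \kappa_i(w)>0}\frac{|A_i(w)|}{\kappa_i(w)}.$$

\begin{lem}[Curvature of the dual functional]\label{curv}
Let $q=2$, let $w$ be feasible, and let $\Lip(v)\le1$. Put $w^t=w+tv$ and
$$\phi(t)=\int_\Omega\max_i\,(w_i^t-c_i(x))\,dx .$$
Then $\phi$ is convex and $C^1$, and $\phi''\lesssim K(w^t)\,dt$ as measures on $\R$.
\end{lem}

\begin{proof}
Convexity is clear. Since ties occur on null sets, $\phi'(t)=\sum_iv_i|A_i(w^t)|$ is continuous, so $\phi''$ has no atoms. Each function $t\mapsto\kappa_i(w^t)$ is concave and positive at $0$, so it has at most two zeros. It is therefore enough to work on a compact interval $I$ containing none of these zeros. Below, $\kappa_i$ means $\kappa_i(w^t)$.

To avoid questions about the regularity of the faces, we use the usual entropic smoothing of the maximum. For $\beta>0$, let
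$$\phi_\beta(t)=\frac1\beta\int_\Omega\log\sum_ke^{\beta(w_k^t-c_k)}\,dx,\qquad \chi_i=\frac{e^{\beta(w_i^t-c_i)}}{\sum_ke^{\beta(w_k^t-c_k)}}.$$
As $\beta\to\infty$, we have $\phi_\beta\to\phi$ uniformly and $\int_\Omega\chi_i\to|A_i(w^t)|$. Moreover,
\begin{equation}\label{second}
\phi_\beta''(t)=\beta\sum_{i<j}(v_i-v_j)^2\int_\Omega\chi_i\chi_j\,dx\le\beta\sum_{i<j}d_{ij}^2\int_\Omega\chi_i\chi_j\,dx .
\end{equation}
The Lipschitz vector field $\chi_i(x)(x-y_i)$ has divergence $n\chi_i-\beta\sum_{j\ne i}\chi_i\chi_jD_{ij}$. Its outward flux through $\partial\Omega$ is nonnegative, because $\Omega$ is convex and contains $y_i$. Therefore
\begin{equation}\label{cone}
\beta\sum_{j\ne i}\int_\Omega\chi_i\chi_jD_{ij}\,dx\le n\int_\Omega\chi_i\,dx ,
\end{equation}
and each term on the left is nonnegative.

Label each pair in \eqref{second} so that $w_i^t\le w_j^t$, and let $d_*=\min_{k\ne l}d_{kl}$. If $\kappa_i<0$, then $\chi_i\le e^{-\beta|\kappa_i|d_*}$ everywhere. If $\kappa_i>0$, then $|w_i^t-w_j^t|\le(1-\kappa_i)d_{ij}$, and there are two kinds of points $x$.
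\begin{itemize}
\item Where $|c_i-c_j|\le(1-\kappa_i/2)d_{ij}$, inequality \eqref{Dij} gives $d_{ij}^2\lesssim D_{ij}/\kappa_i$.
\item Elsewhere $w_i^t-c_i$ and $w_j^t-c_j$ differ by at least $\kappa_id_*/2$, so $\chi_i\chi_j\le e^{-\beta\kappa_id_*/2}$.
\end{itemize}
Combining this with \eqref{second} and \eqref{cone}, we obtain
$$\phi_\beta''(t)\lesssim\sum_{i:\ \kappa_i>0}\frac1{\kappa_i}\int_\Omega\chi_i\,dx+o(1),$$
where $o(1)\to0$ uniformly on $I$ as $\beta\to\infty$. Passing to the limit in the sense of distributions proves the lemma.
\end{proof}

\section{Conditioning of the OT Problem}\label{Cond}

In this section $w$ is feasible, $\kappa=\kappa(w)$, $T=T_w$ and $\nu=T_\sharp\mu$. By Lemma \ref{thin}, this covers every semi-discrete problem with positive target masses. If the weights are not unique, any choice may be used. A plan is \emph{$\eps$-optimal} if its cost exceeds the minimum for its marginals by at most $\eps$. We measure its error by
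$$\Err(\pi)=\int\|y-T(x)\|\,d\pi(x,y).$$

\subsection{Error Bounds}

\begin{thm}[$1/\kappa$ is a condition number]\label{main}
Every $\eps$-optimal plan $\pi$ from $\mu$ to $\nu$ satisfies
$$\Err(\pi)\lesssim\min\{1,(\eps/\kappa)^{1/q}\}.$$
\end{thm}

\begin{proof}
Clearly $\Err(\pi)\lesssim1$, and \eqref{excess} gives $\int g\,d\pi\le\eps$.

\emph{Case $q>2$.} By \eqref{depth}, $\int\sigma^{-1/(q-1)}d\mu\lesssim1$. H\"older's inequality and Lemma \ref{gap} give
$$\Err(\pi)\le\Big(\int\sigma(x)\|y-T(x)\|^q\,d\pi\Big)^{1/q}\Big(\int\sigma^{-1/(q-1)}\,d\mu\Big)^{1-1/q}\lesssim(\eps/\kappa)^{1/q}.$$

\emph{Case $q=2$.} Let $v$ and $\phi$ be as in Lemma \ref{curv}, and view $v$ as a function on $Y$. For $t>0$,
$$R(t):=\phi(t)-\phi(0)-t\phi'(0)=\int_\Omega\max_{y\in Y}\big[t\big(v(y)-v(T(x))\big)-g(x,y)\big]\,dx .$$
The integrand is nonnegative, as the choice $y=T(x)$ shows. Hence
$$t\int\big(v(y)-v(T(x))\big)_+\,d\pi\le\int g\,d\pi+\bar\rho\,R(t).$$
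Suppose that, for some number $\Lambda$,
\begin{equation}\label{R}
R(t)\lesssim\Lambda t^2\qquad\text{for all $t>0$ and all $v$ with }\Lip(v)\le1 .
\end{equation}
We optimize in $t$, and sum over the $2n$ functions $v(y)=\pm\gamma\,y\cdot e_k$, where $\gamma=\sum_l\alpha_l$. This gives
\begin{equation}\label{sqrt}
\Err(\pi)\lesssim\Big(\Lambda\int g\,d\pi\Big)^{1/2}.
\end{equation}
The argument applies to any measure $\pi$ on $\Omega\times Y$ whose first marginal is at most $\mu$.

It remains to check \eqref{R} with $\Lambda=1/\kappa$. For $0\le t\le\kappa/2$ we have $\kappa(w^t)\ge\kappa/2$. Thus $K(w^t)\le2|\Omega|/\kappa$, and Lemma \ref{curv} applies. For $t>\kappa/2$, the integral formula gives $R(t)\lesssim t\le2t^2/\kappa$.
\end{proof}

A cell with small $\kappa_i$ is thin, so it carries little weight in $K$. This improves the bound when there are few targets.

\begin{thm}[Dependence on the number of targets]\label{mainN}
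If $q=2$, every $\eps$-optimal plan $\pi$ from $\mu$ to $\nu$ satisfies $\Err(\pi)\lesssim\omega(\eps,\kappa,N)$, with $\omega$ given by \eqref{omega}.
\end{thm}

\begin{proof}
The first two terms of $\omega$ are covered by Theorem \ref{main}.

\emph{Case $n\ge3$.} For every $\tilde w\in\R^N$, feasible or not, Lemma \ref{thin} and concavity give
$$K(\tilde w)\lesssim\sum_{i:\ |A_i(\tilde w)|>0}|A_i(\tilde w)|^{1-2/(n-1)}\lesssim N^{2/(n-1)}.$$
By Lemma \ref{curv}, \eqref{R} holds with $\Lambda=N^{2/(n-1)}$.

\emph{Case $n=2$.} Lemma \ref{thin} bounds the $i$-th term of $K(w^s)$ by a multiple of $\kappa_i(w^s)^{-1/2}$. Fix $t>0$ and let $t_i=\sup\{s\le t:\kappa_i(w^s)>0\}$. By concavity, $\kappa_i(w^s)\ge\kappa\,(1-s/t_i)$ on $[0,t_i]$. Therefore
$$R(t)\lesssim t\int_0^tK(w^s)\,ds\lesssim t\sum_i\int_0^{t_i}\frac{ds}{\sqrt{\kappa(1-s/t_i)}}\le\frac{2Nt^2}{\sqrt\kappa}.$$
So \eqref{sqrt} holds with $\Lambda=N/\sqrt\kappa$, which is the third term of $\omega$.

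For the last term we may assume that $0<\eps\le1$. Put $\lambda=(\eps/N)^{2/3}$, and call $y_i$ thin if $\kappa_i<\lambda$. By Lemma \ref{thin}, the thin targets have total $\nu$-mass $\lesssim N\sqrt\lambda$. Hence the pairs $(x,y)$ for which $y$ or $T(x)$ is thin contribute $\lesssim N\sqrt\lambda$ to the error.

Now delete the thin targets and keep the other weights. On the remaining pairs, $T$ and $g$ are unchanged. If only one target is left, these pairs contribute nothing. Otherwise the new feasibility coefficient is at least $\lambda$, and we apply \eqref{sqrt} to the restriction of $\pi$. Altogether,
\[\Err(\pi)\lesssim N\lambda^{1/2}+(N\eps)^{1/2}\lambda^{-1/4}=2N^{2/3}\eps^{1/3}.\qedhere\]
\end{proof}

\subsection{Perturbation of the Data}

Error bounds yield stability by a standard gluing argument, as in \cite{LN,Ford}. Let $\omega_*(\eps)$ denote $\omega(\eps,\kappa,N)$ if $q=2$, and $\min\{1,(\eps/\kappa)^{1/q}\}$ if $q>2$. We give $\Omega\times\Omega$ the sum of the two distances.

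\begin{cor}[Stability]\label{data}
Let $\mu'$ and $\nu'$ be arbitrary probability measures on $\Omega$, and let $\pi'$ be an $\eps_0$-optimal plan between them. Put $\eps=\eps_0+W_1(\mu,\mu')+W_1(\nu,\nu')$. Then
$$W_1\big(\pi',(\mathrm{id},T)_\sharp\mu\big)\lesssim\omega_*(\eps).$$
If $\mu'=\mu$, then also $\Err(\pi')\lesssim\omega_*(\eps)$. In particular, every optimal map $T'$ from $\mu$ to $\nu'$ satisfies
$$\|T'-T\|_{L^1(\mu)}\lesssim\omega_*\big(W_1(\nu,\nu')\big).$$
\end{cor}

\begin{proof}
Take random variables $U,U',V',V$ such that $(U',V')$ has law $\pi'$, while $(U,U')$ and $(V,V')$ are optimal couplings of $(\mu,\mu')$ and $(\nu,\nu')$. Let $\delta=\eps-\eps_0$. Then
$$\mathbb E\|U-V\|\le W_1(\mu',\nu')+\eps_0+\delta\le W_1(\mu,\nu)+\eps_0+2\delta .$$
So the law of $(U,V)$ is $2\eps$-optimal. By Theorems \ref{main} and \ref{mainN},
$$\mathbb E\|U'-U\|+\mathbb E\|V'-T(U)\|\lesssim\delta+\omega_*(2\eps)\lesssim\omega_*(\eps).$$
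The last step uses $\delta\lesssim\min\{1,\eps\}\le\omega_*(\eps)$. If $\mu'=\mu$, then $U'=U$.
\end{proof}

\begin{rem}
Only one of the two problems needs to be well conditioned, so the estimate can be used a posteriori. Let $w$ be any feasible iterate of a solver for a problem with masses $\nu_i^*$ and exact solution $T^*$. Let $r_i=\mu(A_i(w))-\nu_i^*$ be its residual. Then
$$\|T_w-T^*\|_{L^1(\mu)}\lesssim\big(\|r\|_1/\kappa(w)\big)^{1/q}.$$
Both $r$ and $\kappa(w)$ are already computed by the algorithm of \cite{DO}.
\end{rem}

\section{Extremal Examples}\label{Examples}

Here $\Omega$ is a fixed ball, large enough to contain each construction. We always prescribe the weights first and then define the target measure as $(T_w)_\sharp\mu$, so that $T_w$ is automatically optimal.

\subsection{Two Layers of Targets}

\begin{thm}[Theorem \ref{main} is sharp]\label{sharpall}
Let $\mu$ be uniform on $\Omega$. For all $\eps>0$ and $0<\kappa\le1$, there are targets, weights with $\kappa(w)\ge\kappa$, and an $\eps$-optimal plan $\pi$ from $\mu$ to $(T_w)_\sharp\mu$ such that $\Err(\pi)\gtrsim\min\{1,(\eps/\kappa)^{1/q}\}$.
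\end{thm}

\begin{proof}
We may assume that $\eps\le\kappa$. By the Appendix, there is a unit vector $b$ such that $G_b(z)\asymp\|z\|^q$ on bounded subsets of $E=\{z:\xi(b)\cdot z=0\}$. Identify $E$ with $\R^{n-1}$. Divide its unit cube into cubes of side $h$, where $1/h$ is an even integer, and call their centers $z_i$. For $0\le d\le1$, let $w_i$ alternate between $0$ and $d$ as on a checkerboard, and put $y_i=z_i-w_ib$.

For $x=tb+z$, with $1\le t\le2$ and $z$ in the unit cube,
$$c_i(x)-w_i-t=(t+w_i)\,G_b\Big(\frac{z-z_i}{t+w_i}\Big)\asymp\|z-z_i\|^q .$$
So, for a small fixed $\theta>0$, the cell $A_i$ contains the tube $\{1\le t\le2,\ \|z-z_i\|\le\theta h\}$. These tubes have equal masses, and their total mass is $\gtrsim1$. Group them into adjacent pairs and exchange the two destinations in each pair. The resulting plan has the same marginals, excess cost $\lesssim h^q$, and error $\gtrsim d+h$. Choose $h\asymp\eps^{1/q}$ so that both $h^q$ and the excess are at most $\eps$.

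Suppose that $d\ge h$. Targets with different weights satisfy $d_{ij}-d\gtrsim d\,(h/d)^q$, because $G_b$ is nondecreasing along rays from $0$. Hence $\kappa(w)\ge\gamma(h/d)^q$ for a constant $0<\gamma\le1$. If $\kappa\le\gamma$, take $d=h(\gamma/\kappa)^{1/q}\in[h,1]$. If $\kappa>\gamma$, take $d=0$, so that $\kappa(w)=1$. In both cases $d+h\gtrsim(\eps/\kappa)^{1/q}$.
\end{proof}

\subsection{A Loop of Targets}

It is harder to produce a large error between two \emph{exact} solutions. We do so by moving mass between two very close targets whose cells are joined only through a long chain of other cells. The perturbation is cheap in $W_1$, but every interface in the chain has to shift. The simplest instance shows that for $p>2$ the exponent $1/p$ is needed even when $\kappa=1$.

\begin{prop}[Exact solutions for $p>2$]\label{loop}
Let $n=2$ and $\|\cdot\|=\|\cdot\|_p$, with $p>2$. There is a fixed source $\mu$ with bounded density such that, for arbitrarily small $h$, two semi-discrete problems with source $\mu$ satisfy
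$$\kappa(w)=1,\qquad W_1(\nu,\nu')\lesssim h^p,\qquad\|T-T'\|_{L^1(\mu)}\gtrsim h .$$
\end{prop}

\begin{proof}
Let $Q=[0,1]^2$. Let $\mu$ be uniform on the union of $S=[0,1]\times[-2,-1]$ and its three images under the rotations of $Q$. Put $h=1/M$ and $\eta=\Lambda h^{p-1}$, where $\Lambda$ is a large constant and the integer $M$ is so large that $\eta\le h/2$. Let $y_1,\dots,y_{4M-1}$ be the nonzero points of $\partial Q\cap h\mathbb Z^2$ in counterclockwise order, starting at $(h,0)$. Add $y_0=(\eta,0)$ and $y_{4M}=(0,\eta)$, and take $w=0$.

For $x\in S$, a target off the bottom side of $Q$ is farther from $x$ than its projection to that side, by an amount $\gtrsim\eta$. This projection is either a target or the origin, and $\|x\|\ge c_0(x)-\eta^p$. So only the bottom targets compete in $S$, provided $h$ is small and the oscillation of the weights is less than a small fixed multiple of $\eta$. The other three sides are symmetric.

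For consecutive bottom targets, $f_k=c_k-c_{k-1}$ is strictly decreasing in $x_1$ on $S$ and vanishes midway between them. It is $\gtrsim h^p$ directly below $y_{k-1}$, and $|\partial_1f_k|\lesssim h^{p-1}$ in the vertical strip between the two targets. Let $m$ be a small fixed multiple of $h$. Then there is $0<\tau_k\lesssim h^p$ such that $\{x\in S:0<f_k\le\tau_k\}$ lies in that strip and has $\mu$-mass exactly $m$. Choose $\tau_k$ in the same way on all four sides, and put $w_k'=\tau_1+\dots+\tau_k$.

The oscillation of $w'$ is $\lesssim h^{p-1}$, with a constant independent of $\Lambda$, so it is small enough if $\Lambda$ is large. Passing from $w$ to $w'$ moves mass $m$ from each $y_{k-1}$ to $y_k$. Thus $\nu'-\nu=m(\delta_{y_{4M}}-\delta_{y_0})$, and $W_1(\nu,\nu')\le2\eta m\lesssim h^p$. On the other hand, $\|T-T'\|_{L^1(\mu)}\ge4M\,m\,h/2\gtrsim h$.
\end{proof}

\subsection{A Chain of Thin Cells}

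From now on the norm is Euclidean. Write $x=(x_1,x_2,x'')$ with $x''\in\R^{n-2}$, and let $\mu$ be uniform on the convex body
$$S=\{3\le x_1\le4,\ |x_2|\le40,\ |x''|\le1\}.$$
We now place thin cells across the interfaces of the chain. A small shift of an interface then changes the destination of some mass by a distance of order one.

\begin{lem}\label{chain}
There are constants $0<\gamma_0\le1\le C_0$, depending only on $n$, with the following property. Let $M\ge1$ be an integer, $0<h\le\gamma_0/M$ and $0<\tau\le\gamma_0h^2$. Then there are at most $C_0Mh^{2-n}$ targets, and weights $w,w'$ with maps $T,T'$ and target measures $\nu,\nu'$, such that
$$\kappa(w)\ge\frac{h^2}4,\qquad W_1(\nu,\nu')\le C_0\frac{M\tau^2}h,\qquad\|T-T'\|_{L^1(\mu)}\gtrsim\frac{M\tau}h .$$
The measures $\nu$ and $\nu'$ differ at only two targets.
\end{lem}

\begin{proof}
We choose a large constant $\Lambda$, then a larger constant $\Lambda'$, and then a small $\gamma_0\le1/250$. The letter $C$ denotes constants that depend only on $n$ and not on these choices. Put $\delta=\Lambda Mh$ and $\eta=\Lambda'M\tau$. For small $\gamma_0$, the number $\delta$ is small and $\eta\le Mh$.

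Let $\mathcal E$ be a maximal $10h$-separated set of unit vectors orthogonal to $e_2$ and within $1/10$ of $e_1$. It has $\asymp h^{2-n}$ elements; for $n=2$ it is $\{e_1\}$. With $o_k=(2k-1)he_2$, the targets and their weights are
$$\begin{array}{lll}
\text{target}&w&w'\\ \hline
Z_k=2kh\,e_2\quad(0\le k\le M)&0&k\tau\\
y_{k,e}=o_k+e\quad(1\le k\le M,\ e\in\mathcal E)\qquad&-1\qquad&-1+(k-1)\tau+\theta_e\\
P_\pm=-\delta e_1\pm\eta e_2&\delta/2&\delta/2+\zeta_\pm
\end{array}$$
The numbers $\theta_e\in[0,\tau]$ and $|\zeta_\pm|\le\eta/100$ are chosen below. All distances from $S$ to the targets lie between $2$ and $42$. We say that one target \emph{beats} another at $x$ if its distance to $x$ minus its weight is not larger.

\emph{Step 1: feasibility.} Pairs with equal weights contribute $1$ to \eqref{kappa}. For the other pairs,
$$|y_{k,e}-Z_j|\ge\sqrt{1+h^2},\qquad|P_\pm-Z_j|\ge\delta,\qquad|y_{k,e}-P_\pm|\ge e\cdot(y_{k,e}-P_\pm)\ge1+0.9\,\delta .$$
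The corresponding differences of weights are $1$, $\delta/2$ and $1+\delta/2$. Hence $\kappa(w)\ge h^2/4$.

\emph{Step 2: which targets compete.} For $x\in S$ and either set of weights, the distance minus the weight for $P_\pm$ exceeds that for any $Z_k$ by
\begin{equation}\label{far}
\delta\Big(\frac{x_1}{|x|}-\frac12\Big)+O(Mh+\delta^2).
\end{equation}
Our choice of constants makes the error term at most $\delta/100$. Where $|x_2|\le2$ we have $x_1/|x|\ge0.8$, so $P_\pm$ receive no point there. Where $x_2\ge2$ we have $|x-P_-|-|x-P_+|\ge8\eta/100$, so $P_-$ receives no point there. Symmetrically, $P_+$ receives no point with $x_2\le-2$.

Fix $k\in\{1,\dots,M\}$. Write $s=x_2-(2k-1)h$, $Z^-=Z_{k-1}$ and $Z^+=Z_k$. Then
$$|x-Z^-|-|x-Z^+|=\frac{4hs}{|x-Z^-|+|x-Z^+|}.$$
For both sets of weights, $Z^+$ beats $Z^-$ where $s\ge0$, and loses where $s<-25\tau/h$. Note that $25\tau/h\le h/10$. It follows that the best of the $Z_j$ is $Z^-$ or $Z^+$ in the slab $\Sigma_k=S\cap\{|s|\le h\}$. It is $Z_0$ where $x_2\le0$, and $Z_M$ where $x_2\ge2Mh$.

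Next fix $y=y_{k,e}$, and write $x=o_k+te+z$ with $z\perp e$. Put $\psi=|x-y|-(t-1)\ge0$. Expanding squares gives
\begin{equation}\label{F}
F^\pm(x):=|x-Z^\pm|-|x-y|-1=\frac{h^2\mp2hs-2\psi}{|x-Z^\pm|+|x-y|+1}.
\end{equation}
The subsets of $S$ where $y$ beats both $Z^-$ and $Z^+$ are, for $w$ and $w'$ respectively,
$$V=\{F^-\ge0,\ F^+\ge0\},\qquad V'=\{F^-\ge-\theta_e,\ F^+\ge\tau-\theta_e\}.$$
On $V\cup V'$, formula \eqref{F} gives $2h|s|+2\psi\le h^2+100\tau\le\frac32h^2$. Hence $|s|\le\frac34h$, $t\ge2$ and $|z|^2\le2\psi|x-y|\le64h^2$. So $V\cup V'$ lies in $\Sigma_k$ and in the tube $\{t\ge2,\ |z|\le8h\}$. For different $e$ these tubes are disjoint. Therefore $V$ and $V'$ are exactly the cells of $y$ in $S$.

\emph{Step 3: the thin cells move.} We have $V'\subset V$ if $\theta_e=0$, and $V'\supset V$ if $\theta_e=\tau$. By continuity we can choose $\theta_e$ so that $|V'|=|V|$. The slabs are translates of one another, so the same $\theta_e$ works for every $k$.

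Consider the segments
$$\{o_k+te+z'+se_2:\ |s|\le h\},\qquad3.3\le t\le3.9,\quad z'\perp e,e_2,\quad|z'|\le h/2 .$$
They lie in $S$, and their midpoints form a set of $(n-1)$-dimensional measure $\asymp h^{n-2}$. On each segment the denominators in \eqref{F} are at most $10$, $2\psi\le|z|^2/2$, and $|\partial_sF^\pm|\le2h$. It follows that $F^+>\tau$ at $s=h/4$ and $F^+<-\tau$ at $s=h$.

In between, $F^->\tau$ wherever $|F^+|\le\tau$, because the two numerators differ by $4hs\ge h^2$. So the points of this range with $0\le F^+<\tau-\theta_e$ lie in $V\setminus V'$, and they have length at least $(\tau-\theta_e)/(2h)$. Symmetrically, the points with $-h\le s\le-h/4$ and $-\theta_e\le F^-<0$ lie in $V'\setminus V$, and have length at least $\theta_e/(2h)$. Thus $|V\triangle V'|\gtrsim\tau h^{n-3}$.

On $V\triangle V'$, one of $T$ and $T'$ equals $y$ and the other equals $Z^-$ or $Z^+$, so $|T-T'|\ge1$. Summing over $k$ and $e$ gives $\|T-T'\|_{L^1(\mu)}\gtrsim M\tau/h$.

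\emph{Step 4: the flux along the chain.} Among the targets competing in $\Sigma_k$, the weight of $Z_k$ increases the most. So $Z_k$ loses no point of $\Sigma_k$ and gains a volume $m\ge0$, which does not depend on $k$. The thin cells keep their volumes, so $Z_{k-1}$ loses volume $m$ in $\Sigma_k$.

The gained points with $s\le0$ have $s\ge-25\tau/h$, so their volume is at most $C\tau/h$. A gained point with $s>0$ comes from some $y_{k,e}$. It lies in the corresponding tube and satisfies $0\le F^+\le\tau$. For $0\le s\le h$,
$$\partial_sF^+=-\frac{h-s}{|x-Z^+|}-\frac s{|x-y|}\le-\frac h{42}.$$
So each of the $\asymp h^{2-n}$ tubes contributes at most $Ch^{n-2}\tau/h$. Hence $m\le C\tau/h$.

\emph{Step 5: closing the chain.} So far $Z_M$ has gained $m$, $Z_0$ has lost $m$, and the other $Z_k$ are balanced. In $S\cap\{x_2\ge2\}$ only $Z_M$ and $P_+$ compete. Put $f=|x-P_+|-\delta/2-|x-Z_M|$. The cell of $P_+$ in this region is $\{f\le0\}$ for $w$, and $\{f\le\zeta_+-M\tau\}$ for $w'$.

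By \eqref{far}, $f\ge\delta/4$ at $x_2=2$ and $f\le-\delta/4$ at $x_2=40$. Also $|\nabla f|\le C\delta$. So, for $0\le a\le\delta/4$, the volume of $\{0<f\le a\}$ is continuous in $a$ and is at least $a/(C\delta)$. Since $m$ is small, there is a $\zeta_+$ with
$$0\le\zeta_+-M\tau\le C\delta m\le C\Lambda M\tau$$
for which $P_+$ takes volume exactly $m$ from $Z_M$. In the same way, some $\zeta_-\in[-C\Lambda M\tau,0]$ makes $P_-$ cede volume $m$ to $Z_0$. For large $\Lambda'$ we have $|\zeta_\pm|\le\eta/100$, as required. Finally,
\[\nu'-\nu=\frac m{|S|}\,(\delta_{P_+}-\delta_{P_-}),\qquad W_1(\nu,\nu')\le\frac{2\eta m}{|S|}\le C\Lambda'\,\frac{M\tau^2}h .\qedhere\]
\end{proof}

\begin{thm}[The modulus \eqref{omega} is sharp]\label{sharpE}
There are $N_0$ and $\kappa_0>0$, depending only on $n$, such that the following holds for all $N\ge N_0$, $0<\kappa\le\kappa_0$ and $\eps>0$. There are two Euclidean problems with source $\mu$ and the same set of at most $N$ targets, differing in only two masses, such that
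$$\kappa(w)\ge\kappa,\qquad W_1(\nu,\nu')\le\eps,\qquad\|T-T'\|_{L^1(\mu)}\gtrsim\omega(\eps,\kappa,N).$$
\end{thm}

\begin{proof}
In Lemma \ref{chain}, take $\tau=\min\{\gamma_0h^2,(\eps h/(C_0M))^{1/2}\}$. Then $W_1(\nu,\nu')\le\eps$ and
\begin{equation}\label{low}
\|T-T'\|_{L^1(\mu)}\gtrsim\min\big\{Mh,\ (M\eps/h)^{1/2}\big\}.
\end{equation}
The choices of $h$ and $M$ below have $M\ge1$ if $N_0$ is large and $\kappa_0$ is small. They use at most $N$ targets and give $\kappa(w)\ge\kappa$.

For $n\ge3$, take $h=\max\{2\sqrt\kappa,(C_0/N)^{1/(n-1)}\}$ and $M=\lfloor\gamma_0/h\rfloor$. The right side of \eqref{low} is then $\asymp\min\{1,\sqrt\eps/h\}\asymp\omega$.

For $n=2$ we may assume that $\eps\le\gamma_0^3$, because $\omega(\gamma_0^3,\kappa,N)\asymp1$. Take
$$h=\max\big\{2\sqrt\kappa,\ \sqrt\eps,\ (\eps/N)^{1/3}\big\},\qquad M=\big\lfloor\min\{N/C_0,\ \gamma_0/h\}\big\rfloor .$$
Then $Mh^3\gtrsim\eps$, so the right side of \eqref{low} is $\gtrsim\min\{(N\eps/h)^{1/2},\sqrt\eps/h\}$. Up to constants, this is the least of
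$$N^{1/2}\kappa^{-1/4}\eps^{1/2},\quad(N^2\eps)^{1/4},\quad(N^2\eps)^{1/3},\quad(\eps/\kappa)^{1/2},\quad1,\quad(N^2\eps)^{1/6}.$$
The second and the last are at least $\min\{1,(N^2\eps)^{1/3}\}$, so the minimum is $\omega$.
\end{proof}

\begin{rem}
In \cite{DO} the density is smooth and positive almost everywhere on $\Omega$. The lower bounds persist in that class. Indeed, we can keep $w$ and $w'$ and approximate $\rho$ in $L^1$ by smooth, positive, uniformly bounded densities. Both $W_1(\nu,\nu')$ and $\|T-T'\|_{L^1(\mu)}$ then change arbitrarily little.
\end{rem}

\section{Conclusions}

We have shown that the reciprocal of the feasibility coefficient controls the error in the optimal map through the sharp law $(\eps/\kappa)^{1/q}$. The bound needs no smoothness or positivity of the density and no separation of the targets. The coefficient does not see the exponent $q$: for $p>2$, square-root stability can fail even when $\kappa=1$. For the Euclidean norm we found the exact order of the worst-case error in $\eps$, $\kappa$ and $N$. With $N$ fixed and large, the best H\"older exponent that is uniform over all positions and masses of the targets is $1/2$ for $n\ge3$ and $1/3$ in the plane.

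Two questions remain open. We have not determined the sharp dependence on $N$ when $p>2$. Also, our examples with two exact solutions use a density that is zero or very small near some targets, and we do not know whether a uniform lower bound on the density improves the stability of exact solutions.

\section*{Appendix}

\begin{claim}
Inequality \eqref{growth} holds uniformly over $\|b\|=1$ and $\xi(b)\cdot z=0$. Moreover, for some unit vector $b$ we have $G_b(z)\asymp\|z\|^q$ on bounded subsets of $\{z:\xi(b)\cdot z=0\}$.
\end{claim}

\begin{proof}
Choose $m$ with $|b_m|=\|b\|_\infty$. There is an $r_0>0$, depending only on the norm, such that $x=b+sz$ satisfies $|x_m|\asymp\|x\|\asymp1$ whenever $\|z\|\le r_0$ and $0\le s\le1$. Omit the coordinates with $b_k=z_k=0$. Each remaining coordinate of $x$ vanishes for at most one value of $s$.

Let $r$ be one of the exponents $p_l$, and put $u_k=|x_k|^{r-2}$. The function $s\mapsto\|x\|_r$ has an absolutely continuous derivative. Differentiation and Lagrange's identity give, for almost every $s$,
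$$\frac1{r-1}\,\frac{d^2}{ds^2}\|x\|_r=\|x\|_r^{1-r}\min_{\lambda\in\R}\sum_ku_k(z_k-\lambda x_k)^2=\|x\|_r^{1-2r}\sum_{j<k}u_ju_k(x_jz_k-x_kz_j)^2 .$$
The minors $B_k=x_mz_k-x_kz_m=b_mz_k-b_kz_m$ do not depend on $s$. For an upper bound, take $\lambda=z_m/x_m$ in the middle expression. For a lower bound, keep only the pairs containing $m$ in the last one. Both give a quantity $\asymp\sum_kB_k^2|x_k|^{r-2}$. Since $|x_k|\lesssim1$, the smallest exponent dominates in the sum over $l$, and so
$$\frac{d^2}{ds^2}\|b+sz\|\asymp\sum_kB_k^2\,|b_k+sz_k|^{p-2}.$$
As $p-2>-1$, homogeneity and continuity give $\int_0^1(1-s)|\beta+s\zeta|^{p-2}ds\asymp(|\beta|+|\zeta|)^{p-2}$ for $(\beta,\zeta)\ne0$. The first derivative of $\|b+sz\|$ vanishes at $s=0$, so Taylor's formula yields
\begin{equation}\tag{A}\label{A}
G_b(z)\asymp\sum_k(b_mz_k-b_kz_m)^2\,(|b_k|+|z_k|)^{p-2},\qquad\|z\|\le r_0 .
\end{equation}
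Replacing $z$ by $sz$, with $|s|\ge1$, multiplies the right side by at most $|s|^q$. This proves \eqref{growth} when $\|sz\|\le r_0$.

By strict convexity and compactness, $G_b(z)\gtrsim1$ when $\|z\|=r_0$. By convexity, $G_b(z)\asymp\|z\|$ for $\|z\|\ge r_0$, which proves \eqref{growth} in that range. If $\|z\|<r_0<\|sz\|$, put $s_0=r_0/\|z\|$. Then
$$G_b(sz)\le\|sz\|\lesssim\frac{|s|}{s_0}\,G_b(s_0z)\lesssim|s|\,s_0^{\,q-1}G_b(z)\le|s|^qG_b(z).$$

Finally, \eqref{growth} with $s=r_0/\|z\|$ gives $G_b(z)\gtrsim\|z\|^q$ for $\|z\|\le r_0$ and every $b$. The reverse inequality follows from \eqref{A} if we take $b$ parallel to $e_1$ when $p\ge2$, and parallel to $(1,\dots,1)$ when $p<2$. On bounded sets with $\|z\|\ge r_0$, both sides are $\asymp1$.
\end{proof}

\end{document}
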